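\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Minimax Width of Simultaneous Confidence Bands in Fixed Effects Panels When the Error Density Has Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Yang and Li (2017) constructed a simultaneous confidence band for the nonparametric component of a partially linear panel data model with fixed effects. Its width is of larger order than $(\log n/n)^{2/5}$. We ask how much narrower a band can be when the error distribution is favourable. Without fixed effects, uniform errors allow the rate $(\log n/n)^{2/3}$. We show that with fixed effects they allow only the removal of the logarithm. Suppose that the number of periods is fixed, the second derivative is bounded, and the covariate design is regular. If the errors are independent and their densities have total variation at most $B$, then no honest band is asymptotically narrower than an explicit multiple of $n^{-2/5}$. Uniform errors attain this bound, including the constant. For i.i.d.\ errors with finite variance and any density of bounded variation, we find the limit, possibly infinite, of $n^{2/5}$ times the minimax width. When the density is positive and Lipschitz on a compact interval and zero outside it, a band that does not use the density comes arbitrarily close to this limit. Parallel results hold for the first derivative.
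\end{abstract}

\noindent{\footnotesize{\it MR Subject Classification:} 62G15; 62G08; 62G20}

\section{Introduction}

Nonparametric and semiparametric panel data models with fixed effects are usually fitted by some form of least squares. Baltagi and Li (2002) used series, Su and Ullah (2006) combined local linear smoothing with dummy variables, Henderson, Carroll and Li (2008) used an iterative kernel method, and Qian and Wang (2012) used marginal integration. We consider the partially linear model
\begin{equation}\label{model}
Y_{it}=\bm X_{it}^{\tau}\bm\beta+g(Z_{it})+\alpha_i+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T.
\end{equation}
Here $Z_{it}\in[0,1]$, the function $g$ satisfies $|g''|\le L$, and the fixed effects are unrestricted except that $\sum_i\alpha_i=0$. The number of periods $T\ge2$ is fixed and $n\to\infty$.

Li, Peng and Tong (2013) constructed a simultaneous confidence band for $g$ when the linear part is absent, and Yang, Yang and Li (2017) treated model (\ref{model}). Korolev (2026) gives a recent spline implementation of such bands. The band of Yang, Yang and Li has width of order $\{\log n/(nh)\}^{1/2}$, where the bandwidth satisfies $nh^5\log n\to0$. The benchmark for normal errors is the slightly smaller order $(\log n/n)^{2/5}$. In ordinary Gaussian regression even the best constant is known; see Korostelev (1993), Donoho (1994) and Bertin (2004).

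Yang, Yang and Li impose only moment conditions on the errors, however, and a Gaussian lower bound says nothing about the other distributions that they allow. In ordinary regression, a jump of the error density at an end of its support changes the power of $n$; see Jirak, Meister and Rei{\ss} (2014). For uniform or exponential errors and an equispaced design, Drees, Neumeyer and Selk (2019) obtain the uniform rate $(\log n/n)^{2/3}$. One might therefore expect that the band in model (\ref{model}) can be improved by a power of $n$ for such errors.

In this paper we show that it cannot, and we determine exactly what can be gained. Let $f_0$ be the minimum of the sum of the $T$ marginal densities of the $Z_{it}$. Under the design conditions (C1) and (C2) below, our results are as follows.
\begin{enumerate}
\item If the errors are independent given the covariates, with known and possibly different densities of total variation at most $B$, then the minimax half-width is at least
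\[
\{1-o(1)\}\,A_0L^{1/5}\Big\{\frac{2}{(T-1)B^2f_0\,n}\Big\}^{2/5},\qquad A_0\approx0.84 .
\]
Uniform errors give equality. Thus the logarithm can disappear completely, but nothing more is possible.
\item For i.i.d.\ errors with mean zero, finite variance and a density $\varphi$ of bounded variation, $n^{2/5}$ times the minimax half-width converges to $A_0L^{1/5}(\Lambda f_0)^{-2/5}\in(0,\infty]$, where $\Lambda$ is defined in (\ref{Lambda}). If $\varphi$ is positive exactly on an interval, $\Lambda$ is $2(T-1)$ times the product of its limits at the two ends. For such densities the logarithm disappears if and only if there is a jump at both ends.
\item If $\varphi$ is positive and Lipschitz on a compact interval and zero outside it, then this width can be approached without knowing $\varphi$, the interval or $f_0$.
\end{enumerate}
We are not aware of earlier results on the optimal width of a band in model (\ref{model}) with irregular errors.

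The reason for the rate is simple. Fixed effects leave only differences within individuals, and differencing turns two jumps of the error density into one kink. The Fisher information of a kink diverges at most logarithmically. When it does diverge at this rate, it cancels the logarithm that is paid for simultaneous coverage.

Several ingredients come from earlier work. The logarithmic gain at a linearly vanishing density is due to Woodroofe (1972), for a location parameter. Bobkov, Chistyakov and G\"otze (2014) showed that a convolution of three densities of bounded variation has finite Fisher information while a convolution of two need not, and we use their representation of such densities as mixtures of uniform densities. Random signs and optimal recovery are used as in Korostelev (1993) and Donoho (1994). Our estimator combines marginal integration, binned medians (Brown, Cai and Zhou, 2008) and a one-step correction (Bickel, 1975). The new steps are a sharp evaluation of the information in the differences for every density of bounded variation, and lower and upper bounds that preserve its constant. The difficulty in the lower bound is that the Kullback--Leibler divergences may be infinite and that each individual links several values of $g$.

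Section 2 gives the estimator, the lower bound and the exact width. Section 3 treats an unknown error density, and Section 4 contains examples. All proofs are in the Appendix.

\section{Estimation procedure and asymptotic properties}

\subsection{Estimation procedure}

In this subsection the errors are i.i.d.\ with a known density $\varphi$ of bounded variation. For $\bm y\in\mathbb R^T$ let
\[
\Delta\bm y=(y_1-y_T,\dots,y_{T-1}-y_T),\qquad Q(\bm y)=\int\prod_{t=1}^T\varphi(y_t+a)\,da .
\]
The function $Q$ is symmetric and Lipschitz, and it is unchanged when a constant is added to all coordinates. Functions with this invariance are integrated over the hyperplane $y_T=0$; any other hyperplane $y_s=0$ gives the same value. On $y_T=0$, $Q$ is the density of $\Delta\bm V_i$, where $\bm V_i=(V_{i1},\dots,V_{iT})^\tau$. Define
\begin{equation}\label{Lambda}
I_\delta=\int\frac{(\partial_1Q)^2}{Q+\delta},\qquad \Lambda=\lim_{\delta\downarrow0}\frac{I_\delta}{\log(1/\delta)} .
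\end{equation}
The existence of the limit is part of Theorem \ref{th2}. We use the tuning sequences
\[
m=\lceil n/\log^3n\rceil,\qquad N=\lceil n^{0.45}\rceil,\qquad J=\lceil n^{1/5}\log n\rceil,\qquad \delta=n^{-2/5}\log^6n,
\]
and we divide $[0,1]$ into equal intervals $S_1,\dots,S_N$. Estimators are set to zero when they are undefined.

We first compute a pilot estimator from the individuals $i\le m$. Group them by the square $S_j\times S_k$ that contains $(Z_{i1},Z_{i2})$, and put $\bm U_i=\bm X_{i1}-\bm X_{i2}$. Let $\widetilde{\bm\beta}$ be the least-squares coefficient of $\bm U_i$ in the regression of $Y_{i1}-Y_{i2}$ on $\bm U_i$ and one dummy variable for each square. Let $\mu_{jk}$ be the median of $Y_{i1}-Y_{i2}-\bm U_i^\tau\widetilde{\bm\beta}$ in $S_j\times S_k$, taking the midpoint for even counts. Let $\bar g$ equal $N^{-1}\sum_k\mu_{jk}$ on $S_j$, and set $\widetilde g=\Pi\bar g$. Here $\Pi$ is the $L^2$ projection onto the functions that are linear on each of $J$ equal intervals.

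The function $\widetilde g$ estimates $g-\int g$. Define the residuals and an estimator of $\int g$ by
\[
\widetilde Y_{it}=Y_{it}-\bm X_{it}^\tau\widetilde{\bm\beta}-\widetilde g(Z_{it}),\qquad
\widetilde c=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\widetilde Y_{it}.
\]

We then correct the pilot with the remaining individuals. Take
\begin{equation}\label{score1}
\Psi_t=-\frac{\partial_tQ}{Q+\delta},\qquad I=I_\delta .
\end{equation}
Let $n_j$ be the number of pairs $(i,t)$ with $i>m$ and $Z_{it}\in S_j$. Define the step function
\begin{equation}\label{gstar}
g^*(x)=\widetilde c+\frac1{n_j}\sum_{i>m}\ \sum_{t:\,Z_{it}\in S_j}\Big\{\widetilde g(Z_{it})+\frac{\Psi_t(\widetilde{\bm Y}_i)}{I}\Big\},\qquad x\in S_j .
\end{equation}
The centre of the band in Section 2.3 is obtained by smoothing $g^*$.

\begin{remark}
The function $g^*$ depends on the responses only through differences within individuals and the grand mean. Its distribution is therefore the same for all fixed effects with sum zero, including effects that depend on the covariates.
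\end{remark}

\subsection{Asymptotic properties}

Fix $L,L_1>0$. Let $\Theta$ be the set of all $(\bm\beta,g,\bm\alpha)$ such that $\sum_i\alpha_i=0$, $g\in C^2[0,1]$, $\|g'\|_\infty\le L_1$ and $\|g''\|_\infty\le L$. Let $\mathcal D$ denote all the covariates. We write $\|\varphi\|_{\TV}$ for the total variation of the distributional derivative $\varphi'$ on the whole line, so that a uniform density on an interval of length $\ell$ has variation $2/\ell$. We use the following conditions.

\medskip
(C1) The covariates are i.i.d.\ across individuals. For $s\ne t$, the pair $(Z_{it},Z_{is})$ has a bounded density $f_{ts}$ on $[0,1]^2$, and $f_{12}$ is bounded away from zero. The sum $f=\sum_tf_t$ of the marginal densities is continuous. Put $f_0=\min f$.

(C2) The $\bm X_{it}$ are bounded, and the eigenvalues of $\mathrm{Var}(\bm U_i\mid Z_{i1},Z_{i2})$ are bounded away from zero.

(C3) Given $\mathcal D$, the $V_{it}$ are independent, and their densities have total variation at most $B$. These densities may depend on $i$, $t$, $n$ and $\mathcal D$, but not on the parameters.

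(C4) The $V_{it}$ are i.i.d.\ and independent of $\mathcal D$. They have mean zero, finite variance and a density $\varphi$ of bounded variation.

(C5) The density $\varphi$ is Lipschitz and strictly positive on a compact interval $[v_-,v_+]$, and it is zero outside this interval.
\medskip

We treat $g^{(\nu)}$ for $\nu=0$ and $\nu=1$ together. Fix a confidence level $1-\gamma\in(0,1)$. The minimax half-width is
\[
w_{n,\nu}=\inf\Big\{w:\ \inf_\Theta P\big(\|\hat g-g^{(\nu)}\|_\infty\le w\big)\ge1-\gamma\ \text{ for some estimator }\hat g\Big\},
\]
where $\hat g$ may use the distributions of the errors and covariates. Define
\[
A_\nu=\sup\big\{F^{(\nu)}(0):\ F\in C_c^2(\mathbb R),\ \|F''\|_\infty\le1,\ \|F\|_2\le1\big\},
\]
and, for $\lambda>0$,
\[
h_n(\lambda)=(\lambda f_0L^2n)^{-1/5},\qquad r_{n,\nu}(\lambda)=A_\nu L\,h_n(\lambda)^{2-\nu}.
\]

\begin{theorem}\label{th1}
Assume (C1) and (C3), and let $\Lambda_B=(T-1)B^2/2$. Then, for every $c\in(0,1)$,
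\[
\sup_{\hat g}\ \inf_\Theta P\big\{\|\hat g-g^{(\nu)}\|_\infty\le c\,r_{n,\nu}(\Lambda_B)\big\}\longrightarrow0 .
\]
In particular, $\liminf_n w_{n,\nu}/r_{n,\nu}(\Lambda_B)\ge1$.
\end{theorem}

\begin{remark}
Theorem \ref{th1} also applies to bands $\hat g(z)\pm\hat w(z)$ of random and varying width, such as bootstrap bands. Suppose that the band is honest, that is, its coverage is at least $1-\gamma-o(1)$ uniformly over $\Theta$. Then, at some parameter, $\sup_z\hat w(z)>c\,r_{n,\nu}(\Lambda_B)$ with probability at least $1-\gamma-o(1)$.
\end{remark}

\begin{theorem}\label{th2}
Assume (C1), (C2) and (C4). The limit $\Lambda$ in (\ref{Lambda}) exists and satisfies $0\le\Lambda\le(T-1)\|\varphi\|_{\TV}^2/2$.

{\rm(i)} If $\Lambda>0$, then $w_{n,\nu}/r_{n,\nu}(\Lambda)\to1$. That is,
\[
w_{n,0}\sim A_0L^{1/5}(\Lambda f_0n)^{-2/5},\qquad w_{n,1}\sim A_1L^{3/5}(\Lambda f_0n)^{-1/5}.
\]

{\rm(ii)} If $\Lambda=0$, then $n^{(2-\nu)/5}w_{n,\nu}\to\infty$.

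{\rm(iii)} If $\varphi$ is positive almost everywhere on an interval $(v_-,v_+)$ and zero outside it, then
\begin{equation}\label{ends}
\Lambda=2(T-1)\,\varphi(v_-+)\,\varphi(v_+-),
\end{equation}
where the limit at an infinite endpoint is zero.
\end{theorem}

For a uniform density with variation $B$, both limits in (\ref{ends}) equal $B/2$, so $\Lambda=\Lambda_B$. Hence the constant in Theorem \ref{th1} cannot be improved.

\subsection{Simultaneous confidence band for the nonparametric function}

Fix $\eps\in(0,1)$. Lemma \ref{rec} below gives $R\ge1$, $b\ge0$ and a bounded kernel $K$ on $[-R,R]$ such that
\begin{equation}\label{kernel}
b+\|K\|_2\le A_\nu+\eps,\qquad
\Big|\int KF-F^{(\nu)}(0)\Big|\le b\|F''\|_\infty\quad\text{for all }F\in C^2[-R,R].
\end{equation}
For the boundary we use, on $0\le x\le\eps$,
\[
K_+(x)=\eps^{-1}(4-6x/\eps)\quad(\nu=0),\qquad K_+(x)=\eps^{-2}(12x/\eps-6)\quad(\nu=1),
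\]
and its reflection $K_-(x)=(-1)^\nu K_+(-x)$. By Taylor's formula, these two kernels satisfy the second inequality in (\ref{kernel}) with $\eps$ in place of $b$.

Given a bandwidth $h$, divide $[0,1]$ into $\lceil1/(\eps h)\rceil$ equal intervals. At each grid point $z$, let $K_z=K_+$ if $z<Rh$, let $K_z=K_-$ if $z>1-Rh$, and let $K_z=K$ otherwise. Put
\[
\hat g_\nu(z)=\int k_z(x)g^*(x)\,dx,\qquad k_z(x)=h^{-1-\nu}K_z\{(x-z)/h\},
\]
and interpolate linearly between the grid points. The band is
\begin{equation}\label{band}
\hat g_\nu(z)\pm(A_\nu+4\eps)Lh^{2-\nu},\qquad z\in[0,1].
\end{equation}

\begin{theorem}\label{th3}
Assume (C1), (C2), (C4) and $\Lambda>0$. Let $h$ be nonrandom with $1+\eps/2\le h/h_n(\Lambda)\le(1+\eps)^3$. Then the band (\ref{band}) covers $g^{(\nu)}$ on all of $[0,1]$ with probability tending to one, uniformly over $\Theta$.
\end{theorem}

\section{The pairwise score method}

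The score (\ref{score1}) uses $\varphi$. Under (C5), the leading part of the information comes from pairs of errors near opposite ends of the support. We then need only the length of the support and one normalizing number, and both can be estimated. The procedure is as follows.

(1) Compute the residuals of Section 2.1, and let $\widetilde\ell=\max_{i\le m}|\widetilde Y_{i1}-\widetilde Y_{i2}|$.

(2) Replace the score in (\ref{score1}) by
\begin{equation}\label{score2}
\Psi_t(\bm y)=\sum_{s\ne t}\psi(y_t-y_s),\qquad
\psi(x)=\frac1{\max(\widetilde\ell-x,\delta)}-\frac1{\max(\widetilde\ell+x,\delta)} .
\end{equation}

(3) Compute (\ref{gstar}) with $I$ replaced by $\hat I=\frac{T-1}{n-m}\sum_{i>m}\psi'(\widetilde Y_{i1}-\widetilde Y_{i2})$.

(4) Put $\hat\Lambda=\hat I/\log(1/\delta)$ and $\hat f_0=(N/n)\min_jn_j$. Let $\hat h$ be the smallest integer power of $1+\eps$ that is at least $(1+\eps)(\hat\Lambda\hat f_0L^2n)^{-1/5}$.

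(5) Form the band (\ref{band}) with $h=\hat h$.

\medskip
\noindent This band depends only on the data, $L$ and $\eps$.

\begin{theorem}\label{th4}
Assume (C1), (C2), (C4) and (C5). With probability tending to one uniformly over $\Theta$, the band in step (5) covers $g^{(\nu)}$ on all of $[0,1]$ and has half-width at most
\[
(1+4\eps/A_\nu)(1+\eps)^6\,r_{n,\nu}(\Lambda).
\]
\end{theorem}

The error density and the covariate distribution are unknown but fixed in Theorem \ref{th4}. We do not claim uniformity over them.

\section{Examples}

In this section the $Z_{it}$ are independent and uniform on $[0,1]$, so that $f_0=T$, and (C2) holds.

\emph{The constant.} We have $0.842\le A_0\le0.849$. For the upper bound, the Epanechnikov kernel with bandwidth $1.3$ gives $F(0)\le(0.6/1.3)^{1/2}\|F\|_2+0.169\|F''\|_\infty$. For the lower bound, let $a=(15/23)^{2/5}$ and smooth the function that equals $a-x^2/2$ for $|x|\le\sqrt a$ and $(2\sqrt a-|x|)_+^2/2$ otherwise.

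\emph{Uniform errors.} If the errors are uniform with variance $\sigma^2$, then $\Lambda=(T-1)/(6\sigma^2)$ and
\[
w_{n,0}\sim A_0L^{1/5}\Big\{\frac{6\sigma^2}{nT(T-1)}\Big\}^{2/5}.
\]
The width is governed by the number of pairs of observations within individuals, and not by the number $nT$ of observations. Its ratio to the width of the band of Yang, Yang and Li (2017) tends to zero.

\emph{Exponential errors.} For centred standard exponential errors, (\ref{ends}) gives $\Lambda=0$. Here $Q(\bm y)=T^{-1}\exp\{-\sum_t(y_t-\min_sy_s)\}$, so $\log Q$ is Lipschitz. Remark \ref{regular} in the Appendix then gives $w_{n,0}\ge c(\log n/n)^{2/5}$. Uniform and exponential errors allow the same fast rate in ordinary regression, but with fixed effects a single jump gives no gain in order.

\emph{Truncated normal errors.} A centred normal density truncated to any bounded symmetric interval satisfies (C5), so the minimax width has order $n^{-2/5}$. By (\ref{ends}), the constant grows rapidly with the length of the interval.

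These comparisons are asymptotic. The tuning sequences were chosen to simplify the proofs, and we make no claim about their performance in small samples.

\section{Appendix: proofs of the main results}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the parameter. The abbreviation w.h.p.\ means with probability tending to one, uniformly over $\Theta$. For densities $q$ and $\bar q$, let
\[
H_j(q,\bar q)=\int|q^{1/j}-\bar q^{1/j}|^j,\qquad j=2,3.
\]
Thus $H_2$ is the squared Hellinger distance. Both quantities are jointly convex, because $x\mapsto|1-x^{1/j}|^j$ is convex.

The first lemma is the duality of optimal recovery (Donoho, 1994). We include a proof of the form that we need.

\begin{lemma}\label{rec}
We have $0<A_\nu<\infty$, and for every $\eps>0$ there are $R$, $b$ and a bounded $K$ satisfying (\ref{kernel}).
\end{lemma}

\begin{proof}
Positivity is clear. On any interval of length one, $\|F\|_\infty+\|F'\|_\infty\le C(\|F\|_2+\|F''\|_\infty)$, so $A_\nu<\infty$. Multiply $F\in C^2[-R,R]$ by a smooth cutoff at scale $R$ that equals one near zero. The same inequality controls the extra terms in the second derivative, and we obtain
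\[
|F^{(\nu)}(0)|\le A_\nu(1+C/R)\max(\|F\|_2,\|F''\|_\infty).
\]
Apply the Hahn--Banach theorem to the subspace $\{(F,F'')\}$ of $L^2[-R,R]\times C[-R,R]$. It gives a function $K_0$ and a signed measure $\mu$ such that
\[
F^{(\nu)}(0)=\int K_0F+\int F''d\mu,\qquad \|K_0\|_2+|\mu|([-R,R])\le A_\nu(1+C/R).
\]
Use this identity for the moving average of $F$ over $[-\eta,\eta]$, where $\eta<1$. Averaging changes $F^{(\nu)}(0)$ by at most $\eta\|F''\|_\infty$. The moving average $K$ of $K_0$ is bounded, and $\|K\|_2\le\|K_0\|_2$. Take $b=|\mu|([-R,R])+\eta$, with $R$ large and $\eta$ small, and replace $R$ by $R+1$.
\end{proof}

\begin{lemma}\label{conv}
Let $q=\varphi_1*\varphi_2$, where the densities $\varphi_1,\varphi_2$ have variations $B_1,B_2$. Put $q_u=q(\cdot-u)$ and $I_\delta(q)=\int q'^2/(q+\delta)$. Let
\[
\lambda(q)=\sum_{(a,b)}\{q'(a+)-q'(b-)\},
\]
where the sum is over the components of $\{q>0\}$ and $q'(\pm\infty)=0$.

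{\rm(i)} For $0<|u|\le1$ and an absolute constant $C$,
\[
H_2(q,q_u)\le\tfrac18B_1B_2u^2\log(1/|u|)+C(1+B_1B_2)u^2,\qquad H_3(q,q_u)\le CB_1B_2u^2 .
\]

{\rm(ii)} $I_\delta(q)\le\frac12B_1B_2\log(1+B_1/\delta)$, and $I_\delta(q)/\log(1/\delta)\to\lambda(q)$ as $\delta\downarrow0$.

{\rm(iii)} If $q$ has finite variance, then $\limsup_{u\to0}H_2(q,q_u)/\{u^2\log(1/|u|)\}\le\lambda(q)/4$.
\end{lemma}

\begin{proof}
We may assume that $u>0$.

(i) Lemma 4.3 of Bobkov, Chistyakov and G\"otze (2014) states that a density of bounded variation is a mixture of uniform densities on intervals, chosen so that the mean of their variations equals its variation. By convexity it is therefore enough to treat uniform densities, with lengths $\ell_1$ and $\ell_2$. Then $q$ is a trapezoid. Its two ramps have absolute slope $k=1/(\ell_1\ell_2)=B_1B_2/4$ and length $a=\min(\ell_1,\ell_2)\le k^{-1/2}$.

Let $E$ consist of the points of the support that are farther than $u$ from both ends. If $[x-u,x]$ meets the support but is not contained in $E$, then $x$ and $x-u$ are within $2u$ of an end. Such $x$ contribute $O(ku^2)$ to $H_j$. By H\"older's inequality, the other $x$ contribute at most
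\[
u^j\int_E|(q^{1/j})'|^j\le2j^{-j}ku^j\int_u^{\max(a,u)}y^{1-j}\,dy .
\]
For $j=3$ this is at most $ku^2$. For $j=2$ it is $\frac12ku^2\log_+(a/u)$. Now use $\log_+(a/u)\le\log(1/u)+\frac12\log_+(1/k)$ and $k\log_+(1/k)\le1$.

(ii) The signed measure $q''=\varphi_1'*\varphi_2'$ has total mass zero and variation at most $B_1B_2$. Hence its negative part has mass at most $B_1B_2/2$. The function $q$ is Lipschitz, $q\le B_1$, and $q'$ vanishes at infinity. Integration by parts gives
\[
I_\delta(q)=-\int\log(1+q/\delta)\,dq'' .
\]
This proves the bound. The ratio $\log(1+q/\delta)/\log(1/\delta)$ converges boundedly to $1\{q>0\}$. The limit is therefore $-q''(\{q>0\})=\lambda(q)$.

(iii) Write $\lambda=\lambda(q)$ and fix $\eta>0$. The terms $q'(a+)$ and $-q'(b-)$ are nonnegative. Choose finitely many positive terms with sum at least $\lambda-\eta$, and let $\mathcal F$ be the set of the corresponding endpoints. At a chosen left endpoint $a$ with slope $k$,
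\[
\int_a^{a+u}\frac{q'^2}{q+u^3}\ge\{k-o(1)\}\log\{1+q(a+u)/u^3\}=\{2k+o(1)\}\log(1/u).
\]
The same holds at right endpoints. Let $E=\{x:\mathrm{dist}(x,\mathcal F)>u\}$. Subtracting these contributions from $I_{u^3}(q)$ and using (ii), we obtain
\begin{equation}\label{away}
\int_E\frac{q'^2}{q+u^3}\le\{3\lambda-2(\lambda-\eta)+o(1)\}\log(1/u).
\end{equation}

Points within $2u$ of $\mathcal F$ contribute $O(u^2)$ to $H_2(q,q_u)$, since $q$ is Lipschitz and vanishes on $\mathcal F$. Points with $|x|>1/u$ contribute $O(u^2)$ by Chebyshev's inequality. The remaining set has measure at most $2/u$, and $[x-u,x]\subset E$ for each of its points. On this set, replacing $q$ by $q+u^3$ changes the $L^2$ norm of $\sqrt q-\sqrt{q_u}$ by at most $\sqrt2\,u$. After the replacement, the squared norm is at most $u^2/4$ times the left side of (\ref{away}), by the Cauchy--Schwarz inequality. Let $u\to0$ and then $\eta\to0$.
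\end{proof}

For a random vector $\bm V=(V_1,\dots,V_T)^\tau$, let $\omega_{j,t}(u)$ be the value of $H_j$ between the laws of $\Delta\bm V$ and $\Delta(\bm V+u\bm e_t)$, where $\bm e_t$ is the $t$th unit vector.

\begin{lemma}\label{within}
{\rm(i)} If the $V_t$ are independent and their densities have variation at most $B$, then, for $0<|u|\le1$,
\[
\omega_{2,t}(u)\le\tfrac14\Lambda_Bu^2\log(1/|u|)+Cu^2,\qquad\omega_{3,t}(u)\le Cu^2,
\]
where $C$ depends only on $B$ and $T$.

{\rm(ii)} Under (C4), the limit $\Lambda$ exists, $0\le\Lambda\le(T-1)\|\varphi\|_{\TV}^2/2$, and
\[
\omega_{2,t}(u)\le\{\Lambda/4+o(1)\}u^2\log(1/|u|)\qquad\text{as }u\to0 .
\]

{\rm(iii)} Formula (\ref{ends}) holds under the assumptions of Theorem \ref{th2}(iii).
\end{lemma}

\begin{proof}
After relabelling the periods, we may take $t=1$. Let $D=(V_2-V_T,\dots,V_{T-1}-V_T)$, which is empty if $T=2$. Let $\varphi_D$ be the conditional density of $V_T$ given $D$. The conditional density $q_D$ of $V_1-V_T$ is the convolution of the density of $V_1$ with $\varphi_D(-\cdot)$, and
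\[
\omega_{j,1}(u)=E\,H_j\{q_D,q_D(\cdot-u)\}.
\]
The quantity $E\|\varphi_D(\cdot-u)-\varphi_D\|_1$ is the $L^1$ distance between the density of $(V_2,\dots,V_T)$ and its shift by $(u,\dots,u)$. It is at most $(T-1)B|u|$. Divide by $|u|$ and apply Fatou's lemma to get
\begin{equation}\label{tv}
E\|\varphi_D\|_{\TV}\le(T-1)B .
\end{equation}
Part (i) now follows from Lemma \ref{conv}(i).

For (ii), take $B=\|\varphi\|_{\TV}$. Let $Q_0$ be the density of $D$, with $Q_0=1$ if $T=2$. It is bounded, and $I_\delta=E\,I_{\delta/Q_0(D)}(q_D)$. Lemma \ref{conv}(ii), (\ref{tv}) and dominated convergence give
\[
\Lambda=E\lambda(q_D)\le(T-1)B^2/2 .
\]
The density $q_D$ has finite variance almost surely. The bound on $\omega_{2,1}$ follows from Lemma \ref{conv}(iii) and the reverse Fatou lemma, with the dominating function supplied by Lemma \ref{conv}(i) and (\ref{tv}).

For (iii), $\varphi_D$ is positive almost everywhere on $(a_-,a_+)$ and zero outside it, where
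\[
a_-=v_--\min_{s\ge2}(V_s-V_T),\qquad a_+=v_+-\max_{s\ge2}(V_s-V_T).
\]
Hence $\{q_D>0\}=(v_--a_+,\,v_+-a_-)$. If $v_-$ or $v_+$ is infinite, this is the whole line, and $\lambda(q_D)=0$. Otherwise, evaluating the convolution near the two ends gives
\[
\lambda(q_D)=\varphi(v_-+)\varphi_D(a_+-)+\varphi(v_+-)\varphi_D(a_-+).
\]
By (\ref{tv}) and dominated convergence,
\[
E\varphi_D(a_+-)=\lim_{x\downarrow0}x^{-1}P\Big(\max_{s\ge2}V_s>v_+-x\Big)=(T-1)\varphi(v_+-).
\]
In the same way, $E\varphi_D(a_-+)=(T-1)\varphi(v_-+)$.
\end{proof}

\begin{lemma}\label{lower}
Assume (C1) and (C3), and let $\lambda>0$. Suppose that the conditional error laws satisfy $\omega_{2,t}(u)\le\{\lambda/4+o(1)\}u^2\log(1/|u|)$ as $u\to0$, uniformly in $i$, $t$, $n$ and $\mathcal D$. Then, for every $c_0\in(0,1)$,
\[
\sup_{\hat g}\ \inf_\Theta P\big\{\|\hat g-g^{(\nu)}\|_\infty\le c_0r_{n,\nu}(\lambda)\big\}\longrightarrow0 .
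\]
\end{lemma}

\begin{proof}
\emph{Step 1: the prior.} Choose $\eta>0$ and $F\in C_c^2(-R,R)$ such that
\[
\|F''\|_\infty\le1,\qquad\|F\|_2^2\le1-3\eta,\qquad F^{(\nu)}(0)>c_0A_\nu .
\]
Let $h=h_n(\lambda)$ and $M=\lfloor h^{\eta-1}\rfloor$. Take adjacent intervals $E_1,\dots,E_M\subset[0,1]$ of length $2Rh$, with centres $z_j$, whose union $\mathcal E$ contains a minimizer of $f$. The length of $\mathcal E$ is $O(h^\eta)$. Put
\[
g_j=Lh^2F\{(\cdot-z_j)/h\},\qquad g_\xi=\sum_{j}\xi_jg_j ,
\]
where $\xi$ is uniform on $\{-1,1\}^M$. Independently, draw $a_1,\dots,a_n$ i.i.d.\ uniformly from a long interval. Set $\bm\beta=0$, $g=g_\xi+\bar a$ and $\alpha_i=a_i-\bar a$. For large $n$ this parameter belongs to $\Theta$, and $Y_{it}=g_\xi(Z_{it})+a_i+V_{it}$.

If $\|\hat g-g^{(\nu)}\|_\infty\le c_0r_{n,\nu}(\lambda)$, then $\{j:\xi_j=1\}=\{j:\hat g(z_j)>x\}$ for some real $x$. The sign vectors of this form make up a chain $\mathcal C$ in the coordinatewise order, and $\mathcal C$ is determined by the data. It suffices to show that $P(\xi\in\mathcal C)\to0$, uniformly over all ways of choosing a chain.

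For fixed $n$, let the interval for the $a_i$ grow. The joint law of $\xi$ and the data then comes arbitrarily close, in total variation, to a law under which $(Y_{iT})_{i\le n}$ is independent of $\xi$, $\mathcal D$ and all the $\Delta\bm Y_i$. We may thus assume that $\mathcal C$ depends only on $\mathcal D$, the $\Delta\bm Y_i$ and independent randomization.

\emph{Step 2: the design.} Call individual $i$ \emph{private to $j$} if exactly one of its $Z_{it}$ lies in $\mathcal E$, and this value lies in $E_j$. Call it \emph{shared} if at least two of its $Z_{it}$ lie in $\mathcal E$. By (C1) and Bernstein's inequality, the following hold for all $j$ with probability tending to one. The interval $E_j$ contains $O(nh)$ of the $Z_{it}$. It is visited by $O(nh^{1+\eta})$ shared individuals. Finally,
\[
\sum_{i,t}g_j(Z_{it})^2=\{1+o(1)\}nf_0L^2h^5\|F\|_2^2=\{1+o(1)\}\|F\|_2^2/\lambda .
\]
We condition on such a design. Up to a factor that does not depend on $\xi$, the density of the differences is
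\[
p_\xi=p_\xi^{\rm sh}\prod_{j=1}^Mp_{j,\xi_j},
\]
where $p_\xi^{\rm sh}$ belongs to the shared individuals and $p_{j,\pm}$ to those private to $j$.

\emph{Step 3: one sign.} Let $q_{i,\pm}$ be the factors of $p_{j,\pm}$. They differ by a shift of $2g_j(Z_{it})$ in one period. Since $F^2\log|F|$ is bounded,
\[
g_j^2\log(1/|2g_j|)=2g_j^2\log(1/h)+O(h^4)\qquad\text{on }E_j .
\]
The hypothesis, Lemma \ref{within}(i) and Step 2 give
\[
\sum_iH_2(q_{i,+},q_{i,-})\le\{2\|F\|_2^2+o(1)\}\log(1/h),\qquad\sum_iH_3(q_{i,+},q_{i,-})\le C .
\]
The summands tend to zero uniformly. Therefore
\[
\rho_j:=\int\sqrt{p_{j,+}p_{j,-}}=\prod_i\{1-H_2(q_{i,+},q_{i,-})/2\}\ge h^{1-3\eta+o(1)} .
\]

For $x,y\ge0$ we have
\[
|\sqrt{xy}\log(x/y)-(x-y)|\le C|x^{1/3}-y^{1/3}|^3,\qquad\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2,
\]
where the logarithmic terms are zero if $xy=0$. By homogeneity, both inequalities can be checked at $x=e^s$, $y=e^{-s}$. It follows that, under the product density $\sqrt{p_{j,+}p_{j,-}}/\rho_j$, the variable $G=\log(p_{j,+}/p_{j,-})$ has mean $O(1)$ and variance $O(\log n)$. Writing $E^*$ for this expectation, Jensen's inequality gives, for large $n$,
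\begin{equation}\label{overlap}
\int\min(p_{j,+},p_{j,-})=\rho_jE^*e^{-|G|/2}\ge\rho_je^{-C\sqrt{\log n}}\ge2h^{1-2\eta}.
\end{equation}
Hence there is a sign $s_j$ such that, under $p_{j,s_j}$, the event $p_{j,-s_j}\ge p_{j,s_j}$ has probability at least $h^{1-2\eta}$.

\emph{Step 4: all signs.} Let $\xi^j$ be $\xi$ with its $j$th sign reversed. By Step 2 and the triangle inequality for the Hellinger distance,
\[
H_2(p_\xi^{\rm sh},p_{\xi^j}^{\rm sh})\le Cnh^{1+\eta}h^4\log(1/h)\longrightarrow0 .
\]
Thus $p_{\xi^j}^{\rm sh}\ge p_\xi^{\rm sh}/2$ with probability $1-o(1)$ under $\xi$, uniformly in $\xi$ and $j$. By Markov's inequality and the law of large numbers, with probability tending to one at least $M/4$ indices satisfy both this inequality and $\xi_j=s_j$.

Given $\xi$ and the shared data, the events at the end of Step 3 are independent. Since $Mh^{1-2\eta}\to\infty$, the count
\[
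N^*(\xi)=\#\{j:p_{\xi^j}\ge p_\xi/2\}
\]
tends to infinity in probability. Let $\pi$ be the posterior distribution of $\xi$. Each sign vector is adjacent to at most two members of a chain. Hence, for every $k\ge1$,
\[
\sum_{\xi\in\mathcal C:\,N^*(\xi)\ge k}\pi(\xi)\le\frac2k\sum_{\xi\in\mathcal C}\sum_{j=1}^M\pi(\xi^j)\le\frac4k .
\]
So $P(\xi\in\mathcal C)\le4/k+P\{N^*(\xi)<k\}$, and this bound does not depend on the estimator. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{remark}\label{regular}
Suppose instead that $\omega_{2,t}(u)\le Cu^2$, as is the case when $\log Q$ is Lipschitz. Take $h=(c\log n/n)^{1/5}$ with $c$ small. Then $\rho_j\ge\exp(-Cnh^5)$, and the inequality $\int\min(p_{j,+},p_{j,-})\ge\rho_j^2/2$ gives the final bound in (\ref{overlap}). Steps 1 and 4 still apply, so $w_{n,\nu}\ge c'(\log n/n)^{(2-\nu)/5}$ for large $n$.
\end{remark}

For the upper bounds, put $\varrho_n=n^{-2/5}\log^{5/2}n$. Then $\varrho_n=o(\delta)$, and
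\begin{equation}\label{small}
N^{-1}+J^{-2}+\varrho_n^2/\delta+\varrho_nm/n=o(n^{-2/5}).
\end{equation}

\begin{lemma}\label{pilot}
Assume (C1), (C2) and (C4), and let $\widetilde e=g-\int g-\widetilde g$. Let $\mathcal K_n$ be a nonrandom family of at most $n$ uniformly bounded functions. Then w.h.p.
\[
\|\widetilde{\bm\beta}-\bm\beta\|\le C/N,\qquad\|\widetilde e\|_\infty\le C\varrho_n,\qquad\max_{k\in\mathcal K_n}\Big|\int k\widetilde e\Big|\le CJ^{-2}.
\]
\end{lemma}

\begin{proof}
Since $m/N^2$ exceeds a positive power of $n$, w.h.p.\ every square contains at least $cm/N^2$ individuals. Form disjoint pairs $(i,i')$ within the squares, at least $m/3$ in all. The Gram matrix of the $\bm U_i$, centred within squares, dominates
\[
\tfrac12\sum_{(i,i')}(\bm U_i-\bm U_{i'})(\bm U_i-\bm U_{i'})^\tau .
\]
Given all the $(Z_{i1},Z_{i2})$, these summands are independent and bounded, and their means have eigenvalues at least $c$ by (C2). So the smallest eigenvalue of the Gram matrix is at least $cm$ w.h.p. The function $g(z_1)-g(z_2)$ varies by $O(1/N)$ on each square. Hence $\widetilde{\bm\beta}-\bm\beta=O(1/N)+O_p(m^{-1/2})$, which proves the first bound.

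Let $\mu^0_{jl}$ be the median of $W_i=V_{i1}-V_{i2}$ in $S_j\times S_l$. By monotonicity of the median,
\[
\mu_{jl}=g(j/N)-g(l/N)+\mu_{jl}^0+O(1/N).
\]
The density of $W_i$ is even, continuous and positive at zero. Given the design, Hoeffding's inequality therefore yields $P(|\mu^0_{jl}|>x)\le2\exp(-cx^2m/N^2)$ for $0<x\le1$. Truncation at $\pm1$ changes none of the $\mu^0_{jl}$ w.h.p. The truncated variables are independent, symmetric and sub-Gaussian with variance proxy $CN^2/m$.

Let $\zeta$ equal $N^{-1}\sum_l\mu^0_{jl}$ on $S_j$, computed from the truncated variables. Then w.h.p.\ $\bar g=g-\int g+\zeta+O(1/N)$ uniformly. For each nonrandom $k$, the integral $\int k\zeta$ is sub-Gaussian with variance proxy $C\|k\|_2^2/m$. Apply this to the $2J$ orthonormal piecewise Legendre functions that span the range of $\Pi$, and to $\Pi k$ for $k\in\mathcal K_n$. W.h.p.,
\[
\|\Pi\zeta\|_\infty\le C(J\log n/m)^{1/2}\le C\varrho_n,\qquad\max_{k\in\mathcal K_n}\Big|\int k\,\Pi\zeta\Big|\le C(\log n/m)^{1/2}\le CJ^{-2}.
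\]
Finally, $\Pi$ is bounded on $L^\infty$ uniformly in $J$, and $\|g-\Pi g\|_\infty\le CJ^{-2}$. Thus $\widetilde e=-\Pi\zeta+O(J^{-2})$ uniformly, and the other two bounds follow.
\end{proof}

\begin{lemma}\label{score}
Assume (C4) and $\Lambda>0$, and let $(\Psi_t,I)$ be given by (\ref{score1}). Then $|\Psi_t|\le C/\delta$ and $I\sim\Lambda\log(1/\delta)$. Uniformly in $\|\bm u\|\le C\varrho_n$,
\begin{equation}\label{moments}
E\Psi_t(\bm V+\bm u)=I\Big(u_t-\frac1{T-1}\sum_{s\ne t}u_s\Big)+O(\varrho_n^2/\delta),\qquad
E\Psi_t(\bm V+\bm u)^2\le\{1+o(1)\}I .
\end{equation}
Under (C5), the same statements hold for the score (\ref{score2}) with $I=(T-1)E\psi'(V_1-V_2)$. They hold uniformly over nonrandom $\widetilde\ell$ within $C\varrho_n$ of $\ell=v_+-v_-$.
\end{lemma}

\begin{proof}
Consider first (\ref{score1}). The bound on $\Psi_t$ holds because $Q$ is Lipschitz, and the statement about $I$ is (\ref{Lambda}). For $s\ne t$, the distribution $\partial_s\partial_tQ$ is a finite measure. Indeed, it is the image under $\Delta$ of the product measure with factors $\varphi'$ in coordinates $s,t$ and $\varphi$ in the others. Since $\sum_s\partial_sQ=0$, the distribution $\partial_t^2Q$ is also a finite measure. Consequently
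\[
\|Q(\cdot-\bm u)-Q+\bm u^\tau\nabla Q\|_1\le C\|\bm u\|^2 .
\]
Next,
\[
\int\Psi_tQ=-\int\partial_t\{Q-\delta\log(1+Q/\delta)\}=0,\qquad\int\Psi_t\,\partial_tQ=-I .
\]
By symmetry and $\sum_s\partial_sQ=0$, we have $\int\Psi_t\,\partial_sQ=I/(T-1)$ for $s\ne t$. These facts give the first formula in (\ref{moments}). The second follows because $Q(\cdot-\bm u)\le Q+\delta$ for large $n$.

Now consider (\ref{score2}), and put $\kappa=\varphi(v_-)\varphi(v_+)$. The density $q$ of $W=V_1-V_2$ is even, Lipschitz and supported on $[-\ell,\ell]$, with $q(\ell-x)=\kappa x+O(x^2)$ for $x\ge0$. The function $\psi$ is odd and nondecreasing, with $|\psi|\le1/\delta$ and $\int\psi'=2/\delta$. Hence $E\psi(W)=0$ and
\[
E\psi'(W)=2\int_\delta^\infty x^{-2}q(\widetilde\ell-x)\,dx=2\kappa\log(1/\delta)+O(1).
\]
By (\ref{ends}), $I\sim\Lambda\log(1/\delta)$. For $|v|\le C\varrho_n$, the same properties of $q$ and $\psi$ give
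\begin{equation}\label{psi}
|E\psi'(W+v)-E\psi'(W)|\le C|v|/\delta,\qquad E\psi'(W+v)^2\le C/\delta^2,
\end{equation}
and $E\psi(W+v)^2\le2\kappa\log(1/\delta)+O(1)$. Integrating the first inequality in (\ref{psi}) proves the formula for the mean.

It remains to bound the cross terms in $E\Psi_t^2$. For large $n$,
\[
|\psi(V_t-V_s+v)|\le\frac2{(v_+-V_t)+(V_s-v_-)}+\frac2{(V_t-v_-)+(v_+-V_s)} .
\]
Given $V_t$, the mean of the right side is at most $C\{1+|\log(v_+-V_t)|+|\log(V_t-v_-)|\}$, which is square integrable. Terms with different $s$ are conditionally independent, so all cross terms are $O(1)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th1}.} By Lemma \ref{within}(i), Lemma \ref{lower} applies with $\lambda=\Lambda_B$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} Lemma \ref{within} gives the existence of $\Lambda$, its bounds and part (iii). It also shows that Lemma \ref{lower} applies with every positive $\lambda\ge\Lambda$. This proves part (ii) and the lower bound in part (i). For the upper bound, use Theorem \ref{th3}, proved next, with $h=(1+\eps)h_n(\Lambda)$, and let $\eps\to0$. \hfill$\Box$

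\medskip
\noindent{\bf Proof of Theorem \ref{th3}.} Apply Lemma \ref{pilot} to the bounded functions
\[
k_{jts}(y)=N\int_{S_j}f_{ts}(x,y)\,dx,\qquad j\le N,\ s\ne t .
\]
Condition on the data of the first $m$ individuals, on the event of that lemma. By Bernstein's inequality, the covariates of the other individuals satisfy w.h.p., uniformly in $j$ and $s\ne t$,
\begin{gather}
n_j=\{1+o(1)\}\,n\int_{S_j}f,\label{counts}\\
\sum_{i>m}1\{Z_{it}\in S_j\}\,\widetilde e(Z_{is})=\frac{n-m}N\int k_{jts}\widetilde e+O\Big(\varrho_n\sqrt{\frac{n\log n}N}\Big)=O\Big(\frac n{NJ^2}\Big).\label{weak}
\end{gather}
Also w.h.p., for every grid point $z$, only $O(nh^2)$ individuals have two or more of their $Z_{it}$ within $2Rh$ of $z$. We condition on such covariates as well.

Up to a constant for each individual, $\widetilde Y_{it}=V_{it}+u_{it}$, where $u_{it}=\widetilde e(Z_{it})+O(1/N)$. By Lemma \ref{score} and (\ref{small}), for $i>m$,
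\[
\widetilde g(Z_{it})+\frac{E\Psi_t(\widetilde{\bm Y}_i)}I=g(Z_{it})-\int g-\frac1{T-1}\sum_{s\ne t}\widetilde e(Z_{is})+o(n^{-2/5}).
\]
By (\ref{counts}) and (\ref{weak}), the average of the last sum over the observations in any $S_j$ is $O(J^{-2})$. Since $\sum_i\alpha_i=0$, we also have
\[
\widetilde c-\int g=\frac1{nT}\sum_{i,t}\{V_{it}+\widetilde e(Z_{it})\}+O(1/N)=O_p(n^{-1/2})+O(\varrho_nm/n+J^{-2}).
\]
Here the individuals $i\le m$ are bounded by $\|\widetilde e\|_\infty$, and the others by summing (\ref{weak}) over $j$.

Let $\zeta_{it}=\{\Psi_t(\widetilde{\bm Y}_i)-E\Psi_t(\widetilde{\bm Y}_i)\}/I$, and let $a_{it}=n_j^{-1}\int_{S_j}k_z$ when $Z_{it}\in S_j$. Since $\|k_z\|_1\le Ch^{-\nu}$, the preceding bounds show that w.h.p., uniformly over the grid,
\begin{equation}\label{expand}
\hat g_\nu(z)=\int k_zg+\Xi(z)+o(h^{2-\nu}),\qquad\Xi(z)=\sum_{i>m}\sum_{t=1}^Ta_{it}\zeta_{it}.
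\end{equation}

By (\ref{counts}) and the Cauchy--Schwarz inequality,
\[
|a_{it}|\le Ch^{-1-\nu}/n,\qquad\sum_{i,t}a_{it}^2\le\{1+o(1)\}\frac{\|K_z\|_2^2}{nf_0h^{1+2\nu}} .
\]
The bound on individuals with two observations near $z$ gives $\sum_i\sum_{s\ne t}|a_{is}a_{it}|\le Ch^{-2\nu}/n$, which is of smaller order. By Lemma \ref{score}, $\Xi(z)$ is thus a sum over $i$ of independent centred terms, each bounded by $Ch^{-1-\nu}/(nI\delta)$. Its variance is at most $\{1+o(1)\}v_z$, where
\[
v_z=\frac{\|K_z\|_2^2}{nf_0Ih^{1+2\nu}} .
\]
Let $x=\|K\|_2Lh^{2-\nu}$. The product of $x$ and the bound on the terms is $O(v_zh^2/\delta)=o(v_z)$. Since $I\sim\frac25\Lambda\log n$, Bernstein's inequality gives
\[
P\{|\Xi(z)|>x\}\le2\exp\Big[-\{1-o(1)\}\Big\{\frac h{h_n(\Lambda)}\Big\}^5\frac{\|K\|_2^2}{\|K_z\|_2^2}\,\frac{\log n}5\Big].
\]
This is $o(n^{-1/5})$ at each of the $O(n^{1/5})$ grid points with $K_z=K$. It is $o(1)$ at each of the $O(1)$ remaining grid points. Therefore $\max_z|\Xi(z)|\le x$ w.h.p.

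By (\ref{kernel}) and (\ref{expand}), the error at every grid point is then at most $\{A_\nu+2\eps+o(1)\}Lh^{2-\nu}$. Linear interpolation adds at most $\eps Lh^{2-\nu}$, because the grid spacing is at most $\eps h$. The total is below the half-width in (\ref{band}) for large $n$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th4}.} Under (C5), $P(|W_i|>\ell-\varrho_n)\ge c\varrho_n^2$, and $m\varrho_n^2\to\infty$. Together with Lemma \ref{pilot}, this gives $|\widetilde\ell-\ell|\le C\varrho_n$ w.h.p. The estimator $\widetilde\ell$ depends only on the first $m$ individuals. Hence the second part of Lemma \ref{score} applies conditionally, and the proof of Theorem \ref{th3} holds for the score (\ref{score2}) with the corresponding $I$.

By (\ref{psi}), $\hat I$ has conditional mean $I+O(\varrho_n/\delta)$ and conditional variance $O\{1/(n\delta^2)\}=o(n^{-1/5})$. So $\hat I/I=1+O(\varrho_n/\delta)$ w.h.p. At every grid point,
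\[
\sum_{i>m}\sum_ta_{it}\Psi_t(\widetilde{\bm Y}_i)/I=\Xi(z)+O(\varrho_nh^{-\nu})=O(\varrho_nh^{-\nu}).
\]
Replacing $I$ by $\hat I$ therefore changes $\hat g_\nu$ by $O(\varrho_n^2h^{-\nu}/\delta)=o(h^{2-\nu})$. This is absorbed in the remainder of (\ref{expand}).

Finally, $\hat\Lambda\to\Lambda$ and, by (\ref{counts}), $\hat f_0\to f_0$ in probability, uniformly over $\Theta$. Thus w.h.p.
\[
1+\eps/2\le\hat h/h_n(\Lambda)\le(1+\eps)^3 .
\]
This range contains at most three integer powers of $1+\eps$ for $\hat h$, and they are nonrandom. Coverage holds w.h.p.\ for all of them at once. The upper bound on $\hat h$ gives the stated half-width. \hfill$\Box$

\end{document}
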